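# Kernel Set Subsumption in Horn Logic: a Short Semantic Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ray, Broda and Russo showed that Kernel Set Subsumption is sound and strictly extends Bottom Generalisation, for Horn background theories and Horn examples not already entailed. Their proof decomposes the BottomSet by a case analysis and the soundness and completeness of hyper-resolution. This paper replaces that argument by one observation, proved directly from the definitions: a ground Horn clause that explains the example is already a Kernel Set. No proof calculus or external theorem is used, and the decomposition becomes a corollary. Kernel Sets are allowed to contain negative clauses. If they must be definite instead, the extension is shown to hold exactly when some definite Kernel Set exists, as is always the case for a definite example.

## 1 Introduction

Inductive Logic Programming (ILP) looks for hypotheses that explain examples in the presence of background knowledge. A common strategy is to build a ground formula from one example and then search among its generalisations. In *Bottom Generalisation* [Mug95, Yam99], the method behind Progol, this formula is a single clause. In *Kernel Set Subsumption*, introduced by Ray, Broda and Russo [RBR03] as the basis of their HAIL procedure, it is a set of clauses.

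The main theorem of [RBR03], stated there as Propositions 5 and 6, is that in Horn logic the second method is sound and strictly extends the first, provided the background does not already entail the example. The difficulty is in the extension. Bottom Generalisation may use the negated head of the example when deducing body atoms, whereas a Kernel Set may not. To close this gap, Proposition 3 of [RBR03] examines where that negated head can occur in a hyper-resolution refutation.

This paper closes the gap by evaluating one clause in one interpretation. The ground atoms entailed by the background and the body of the example form a model in which the example is false. A ground clause that explains the example must therefore be false in this model. Its body atoms are then true there, which means that they are entailed. The model is the classical one of van Emden and Kowalski [EK76], which Yamamoto [Yam00] related to the BottomSet for definite clauses. The contribution here is the short route to the theorem for all Horn clauses.

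Section 2 gives the definitions and states the theorem. Section 3 proves soundness, and Section 4 proves the strict extension. Section 5 recovers the auxiliary results on Kernels and BottomSets in [RBR03] and treats definite Kernel Sets. Section 6 compares the proof with earlier ones.

## 2 Background

The setting is first-order logic without built-in equality. The signature has a supply of Skolem constants, which do not occur in background theories, examples or hypotheses. The sets of ground atoms and ground literals are written $\mathcal{GA}$ and $\mathcal{GL}$.

A clause is a set of literals, read as their universally closed disjunction. A Horn clause is a finite clause with at most one positive literal, and is written $\alpha \leftarrow \delta_1,\ldots,\delta_n$. Its *head* $\alpha$ is an atom if the clause is *definite*, and is the false formula $\bot$ if the clause is *negative*. The $\delta_i$ are its *body atoms*. A Horn theory is a set of Horn clauses.

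A clause $C$ *subsumes* $D$, written $C \succcurlyeq D$, if $C\theta \subseteq D$ for some substitution $\theta$. For theories, $S \sqsupseteq T$ means that each clause of $T$ is subsumed by a clause of $S$, in which case $S \models T$.

A set $I \subseteq \mathcal{GA}$ is identified with the interpretation whose domain is the set of ground terms and whose true ground atoms are those in $I$. As every element of this domain is a ground term, $I$ satisfies a clause iff it satisfies all ground instances of that clause.

**Throughout, $B$ is a Horn theory and $e$ is a Horn clause with $B \not\models e$.** Let $\sigma$ replace the variables of $e$ by distinct Skolem constants. The *normalised example* $\epsilon$ is the head of $e\sigma$, and the *normalised background* $\mathcal{B}$ is $B$ with the body atoms of $e\sigma$ added as facts. Thus $\mathcal{B} \wedge \neg\epsilon$ is $B$ together with the Skolemised negation of $e$, usually written $B \wedge \overline{e}$. For every hypothesis $H$,

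$$B \wedge H \models e \quad\text{iff}\quad \mathcal{B} \wedge H \models \epsilon. \tag{1}$$

Indeed, the right side says that $B \wedge H \models e\sigma$, which follows from the left. Conversely, a model of $B \wedge H$ that falsifies $e$ can be made to falsify $e\sigma$ by reinterpreting only the Skolem constants. Taking $H = \emptyset$ in (1) gives $\mathcal{B} \not\models \epsilon$.

### 2.1 Bottom Generalisation

The first method generalises the clause made up of all ground literals refuted by the background and the negated example.

**Definition 1 (Bottom Generalisation [Mug95, Yam99]).** The *BottomSet* of $B$ and $e$ is
$$Bot(B,e) = \{L \in \mathcal{GL} \mid \mathcal{B} \wedge \neg\epsilon \models \neg L\}.$$
A Horn clause $h$ is *derivable by Bottom Generalisation* if $h \succcurlyeq Bot(B,e)$.

### 2.2 Kernel Set Subsumption

The second method generalises a ground theory whose bodies are already known and whose heads jointly explain the example.

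**Definition 2 (Kernel Set Subsumption [RBR03]).** A *Kernel Set* of $B$ and $e$ is a finite set $\mathcal{K}$ of ground Horn clauses, with heads $\alpha_1,\ldots,\alpha_n$, such that

- **(K1)** $\mathcal{B} \models \delta$ for every body atom $\delta$ of $\mathcal{K}$;
- **(K2)** $\mathcal{B} \wedge \alpha_1 \wedge \cdots \wedge \alpha_n \models \epsilon$.

A Horn theory $H$ is *derivable by Kernel Set Subsumption* if $H \sqsupseteq \mathcal{K}$ for some Kernel Set $\mathcal{K}$.

Definition 2 admits $\bot$ as a head. The definition in [RBR03] takes heads from $\mathcal{GA}$, but the extension proof there assigns a head to every Horn hypothesis, and the unrestricted statement is false unless $\bot$ counts as one. Section 5.3 settles the reading that excludes $\bot$, so both readings are covered.

**Theorem 1 (Sound and Strict Extension [RBR03]).** *Let $B$ be a Horn theory and $e$ a Horn clause with $B \not\models e$.*

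*(a) Every Horn theory $H$ derivable by Kernel Set Subsumption satisfies $B \wedge H \models e$.*

*(b) If a Horn clause $h$ is derivable by Bottom Generalisation, then $\{h\}$ is derivable by Kernel Set Subsumption.*

*(c) The extension is strict: the converse of (b) fails for some $B$, $e$ and $h$.*

## 3 Soundness of Kernel Set Subsumption

Soundness is modus ponens inside a model.

*Proof of Theorem 1(a).* Let $H \sqsupseteq \mathcal{K}$ for a Kernel Set $\mathcal{K}$. Any model of $\mathcal{B} \wedge H$ satisfies $\mathcal{K}$, and satisfies its body atoms by (K1). It therefore satisfies the heads of $\mathcal{K}$, and hence $\epsilon$ by (K2). Now apply (1). ∎

## 4 Extension of Bottom Generalisation

Proposition 1 is the only step of substance.

**Proposition 1 (One-Clause Kernel Sets).** *If $k$ is a ground Horn clause with $\mathcal{B} \wedge k \models \epsilon$, then $\{k\}$ is a Kernel Set.*

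*Proof.* The head of $k$ entails $k$, so (K2) holds. For (K1), let
$$M = \{\delta \in \mathcal{GA} \mid \mathcal{B} \models \delta\}.$$
If a ground instance of a clause of $\mathcal{B}$ has all its body atoms in $M$, then $\mathcal{B}$ entails its head. That head is not $\bot$, since $\mathcal{B} \not\models \epsilon$, so it lies in $M$. Thus $M$ is a model of $\mathcal{B}$.

But $\epsilon$ is false in $M$, again since $\mathcal{B} \not\models \epsilon$. As $\mathcal{B} \wedge k \models \epsilon$, the clause $k$ is false in $M$. Its body atoms therefore lie in $M$, which is (K1). ∎

*Proof of Theorem 1(b).* Let $k = h\theta \subseteq Bot(B,e)$. Then $k$ is a ground Horn clause, and $\mathcal{B} \wedge \neg\epsilon$ refutes each of its literals. Hence $\mathcal{B} \wedge k \models \epsilon$. By Proposition 1, $\{k\}$ is a Kernel Set, and $\{h\} \sqsupseteq \{k\}$. ∎

Strictness is witnessed by the example from [RBR03].

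*Proof of Theorem 1(c).* Take
$$B = \{p \leftarrow q(a), q(b)\}, \qquad e = p, \qquad h = q(X).$$
The two facts $q(a)$ and $q(b)$ form a Kernel Set, and $h$ subsumes both. For every ground term $t$, the interpretation $\{q(t)\}$ satisfies $B \wedge \neg p \wedge q(t)$, so $q(t) \notin Bot(B,e)$. Hence $h$ does not subsume $Bot(B,e)$. ∎

This completes the proof of Theorem 1.

Part (c) gives strictness even among single clauses. If hypotheses of every size are counted, the inclusion is also strict for each individual $B$ and $e$, for a trivial reason. Since $e\sigma \subseteq Bot(B,e)$, part (b) makes $\{e\}$ derivable by Kernel Set Subsumption. Every larger Horn hypothesis is then derivable too, whereas Bottom Generalisation returns only single clauses.

## 5 Consequences and Variants

None of the results in this section is needed for Theorem 1.

### 5.1 The BottomSet

The inclusion in Theorem 1(b) sharpens to a characterisation: Bottom Generalisation is exactly Kernel Set Subsumption with one-clause hypotheses and one-clause Kernel Sets.

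**Proposition 2 (Horn Subsets of the BottomSet).** *A ground Horn clause $k$ is a subset of $Bot(B,e)$ iff $\{k\}$ is a Kernel Set.*

*Proof.* The forward direction was shown in the proof of Theorem 1(b). Conversely, (K1) puts each negative literal of $k$ in $Bot(B,e)$. By contraposition, (K2) does the same for the positive literal, if there is one. ∎

Applying Proposition 2 to unit clauses gives
$$Bot(B,e) = \{\alpha \in \mathcal{GA} \mid \mathcal{B} \wedge \alpha \models \epsilon\} \cup \{\neg\delta \mid \delta \in \mathcal{GA},\ \mathcal{B} \models \delta\},$$
which is the decomposition in Proposition 3 of [RBR03].

### 5.2 Kernel Generalisation

In [RBR03], soundness is obtained by way of the *Kernel*. With $M$ as in Proposition 1, this is the possibly infinite formula
$$Ker(B,e) \;=\; \bigwedge M \;\rightarrow\; \bigvee \Big\{ \bigwedge\Delta \;\Big|\; \Delta \subseteq \mathcal{GA},\ \mathcal{B} \wedge \Delta \models \epsilon \Big\}.$$
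A hypothesis that entails it is *derivable by Kernel Generalisation*. The two facts proved about it there amount to the two halves of the argument in Section 3.

**Proposition 3 (Kernel Generalisation [RBR03]).** *If $H$ is derivable by Kernel Set Subsumption, then $H \models Ker(B,e)$. If $H \models Ker(B,e)$, then $B \wedge H \models e$.*

*Proof.* Let $H \sqsupseteq \mathcal{K}$ for a Kernel Set $\mathcal{K}$. By (K1), any model of $H \wedge \bigwedge M$ satisfies the heads of $\mathcal{K}$. None of these is then $\bot$, and by (K2) they form one of the sets $\Delta$. For the second claim, any model of $\mathcal{B} \wedge Ker(B,e)$ satisfies $\bigwedge M$, hence some $\Delta$, and hence $\epsilon$. Now apply (1). ∎

### 5.3 Definite Kernel Sets

Call a Kernel Set *definite* if none of its heads is $\bot$. The proofs of Theorem 1(a) and (c) apply unchanged when only definite Kernel Sets are admitted. Part (b) takes the following exact form.

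**Proposition 4 (Definite Kernel Sets).** *Let the Horn clause $h$ be derivable by Bottom Generalisation. Then $\{h\} \sqsupseteq \mathcal{K}$ for some definite Kernel Set $\mathcal{K}$ iff $B$ and $e$ have a definite Kernel Set. They have one whenever $h$ or $e$ is definite.*

*Proof.* The forward implication is trivial. For the rest, let $k = h\theta \subseteq Bot(B,e)$, so that $\{k\}$ is a Kernel Set. If $h$ is definite, take $\mathcal{K} = \{k\}$.

If $h$ is negative and $\mathcal{K}_0$ is a definite Kernel Set, take
$$\mathcal{K} = \{\, k \cup \{\alpha\} \mid \alpha \text{ is a head of } \mathcal{K}_0 \,\}.$$
This definite theory inherits (K1) from $\{k\}$ and (K2) from $\mathcal{K}_0$, and $h$ subsumes each of its clauses.

Finally, if $e$ is definite then $\{\epsilon\}$ is a definite Kernel Set. ∎

The existence condition can fail. Let $B = \emptyset$, and let $e$ and $h$ both be $\bot \leftarrow p$. Then $\mathcal{B} = \{p\}$, $\epsilon = \bot$ and $h \subseteq Bot(B,e)$. No set of atoms is inconsistent with $p$, so there is no definite Kernel Set. This is why Definition 2 admits the head $\bot$.

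## 6 Related Work

Theorem 1 and its separating example are due to Ray, Broda and Russo [RBR03], and Section 3 is their soundness argument with the Kernel formula removed. The real saving is in part (b). Their proof first describes the entire BottomSet, separating positive from negative literals and definite from negative examples. For definite examples it obtains a refutation from the completeness of hyper-resolution, analyses the use of two negative unit clauses in that refutation, and returns to entailment by soundness. Proposition 1 replaces all of this, including the imported completeness theorem, with a direct check that one set of atoms is a model.

The closest earlier work is Yamamoto's. For definite $B$ and $e$, as reported in [RBR03], he identifies the body of the BottomSet with a least Herbrand model and computes its head by SOLDR-resolution [Yam00]. The step from $k \subseteq Bot(B,e)$ to $\mathcal{B} \wedge k \models \epsilon$ is the ground form of one direction of his characterisation by relative subsumption [Yam99]. The present proof does not first characterise either half of the BottomSet. It also handles negative clauses in the background, example and hypothesis by the same argument as definite ones.

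The set $M$ is the least Herbrand model [EK76], and the underlying property of Horn sentences goes back to McKinsey [McK43]. No novelty is claimed for the fact that $M$ is a model. Defining $M$ by entailment and checking it directly means that Herbrand's theorem, model intersection and fixpoint iteration are all unnecessary.

That check is the only use of the assumption that $B$ is Horn, and some such use is unavoidable. If $B = \{p \vee q\}$ and $e = p$ were allowed, the clause $h = (p \leftarrow q)$ would be a subset of the BottomSet. But this $B$ entails no atom, so every Kernel Set would be a non-empty set of clauses with empty bodies, none of which $h$ subsumes.

Kernel Sets are developed further in [Ray03, RBR04, Ray05]. The full texts of those three works were not consulted, so the detailed comparison above is with [RBR03]. The later Connected Theories [KBR09] are complete by inverse subsumption for definite programs and ground atomic examples [Tot14]. Their body atoms may depend on other hypothesised heads, so that result does not by itself supply (K1).

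## 7 Conclusion

For a Horn background and a Horn example that it does not entail, every ground Horn clause that explains the normalised example is a Kernel Set. It follows at once that Kernel Set Subsumption includes Bottom Generalisation, while soundness and strictness each take a few lines. The same observation yields the decomposition of the BottomSet, and shows that restricting to definite Kernel Sets preserves the inclusion whenever one exists.
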